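# Rates of convergence for stochastically monotone Markov chains without a minimal state

Claude

*Autonomous unpublished manuscript*

The sharp drift and minorization bounds known for stochastically monotone Markov chains require a total order and a small set at the bottom of the state space. We remove both requirements. On any connected partially ordered space whose increasing sets generate the σ-field, a monotone chain converges in total variation at the geometric rate at which it regenerates, wherever its one-step small set lies. For monotone chains on the real line with an invariant law, we bound the supremum distance to that law by level-crossing times, so that a drift condition gives an explicit rate with no minorization at all. Conversely, on the range of the invariant law, the best such drift condition determines the convergence time up to universal constants. For the chain that approximates the mean of a Dirichlet process, we reduce two published run lengths guaranteeing a supremum error of 0.01 from about $10^6$ to 182 and from about $6\times10^{14}$ to 1250.

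*Keywords:* Dirichlet process; drift condition; level crossing; Markov chain Monte Carlo; rate of convergence; regeneration; stochastic monotonicity

## 1. Introduction

We study how fast a stochastically monotone Markov chain converges when it is attracted to the middle of its state space rather than to one end.

The question arises in Guglielmi and Tweedie (2001). Let $\alpha=a\alpha_0$, where $a>0$ and $\alpha_0$ is a probability measure on $\mathbb R$ with a finite logarithmic moment. The law $\mathcal M_\alpha$ of the mean of a Dirichlet process with parameter $\alpha$ is invariant for the monotone chain

$$\Gamma_n=(1-Y_n)X_n+Y_n\Gamma_{n-1},\tag{1}$$

where the $X_n\sim\alpha_0$ and $Y_n\sim Beta(a,1)$ are independent (Feigin and Tweedie 1989). Guglielmi and Tweedie estimate the distribution function (df) of $\mathcal M_\alpha$ by running (1), and ask how long the run must be.

Monotonicity improves their bounds only when the small set sits at one end of the support. For doubly infinite support they therefore cannot use it. Even for bounded support, the small set must reach from an endpoint to the centre of $\mathcal M_\alpha$, while the steps have size of order $1/a$. For $\alpha=50\,U(0,1)$ their guarantee is $0.62\times10^{15}$ steps, although their trace plots settle after about 150.

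The obstacle lies in the general theory, and we remove it there, with three results.

First, let $T$ be the regeneration time associated with *any* one-step minorization of a monotone chain on a connected partially ordered space whose increasing sets generate the σ-field. If $r>1$ and $\mathrm E\,r^T$ is finite from every state and from the minorizing measure, then

$$\sum_n r^n\|P^n(x,\cdot)-\pi\|<\infty\qquad\text{for all }x,\tag{2}$$

where $\pi$ is the invariant law. Neither reversibility nor aperiodicity is assumed. At every slower rate we give explicit constants that do not depend on the space or its dimension.

Second, consider a monotone chain on the line with an invariant law $\pi$. Suppose that, for some state $c$, some $\lambda\in(0,1)$ and some finite measurable $V\ge1$,

$$\int_{y>c}P(x,\mathrm dy)V(y)\le\lambda V(x)\quad(x>c),\qquad \int_{y<c}P(x,\mathrm dy)V(y)\le\lambda V(x)\quad(x<c).\tag{3}$$

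Then the df of $P^n(x,\cdot)$ converges uniformly at rate $\lambda^n$, up to an explicit quadratic factor. The chain need not be irreducible, and need never visit $c$.

Third, this method is sharp up to universal constants. Once states beyond the range of $\pi$ are discarded, three time scales are comparable: the convergence time, the best value of $1/(1-\lambda)$ in (3), and the autocorrelation time of the indicators of lying above and below the median.

Earlier total variation bounds at the regeneration rate fall into two groups. Lund and Tweedie (1996) and Roberts and Tweedie (2000) treat totally ordered chains with an atom or small set at the bottom of the space; Douc *et al.* (2007) give subgeometric versions. Baxendale (2005) and Jerison (2019) allow any small set, but need a reversible chain with non-negative spectrum. Some such structure is necessary: Baxendale (2005, Section 3.1) exhibits chains that regenerate in time of order $N$ and relax in time of order $N^3$. For finite partially ordered spaces, Khare and Mukherjee (2013) obtain bounds from a known monotone eigenfunction.

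Convergence of monotone chains without minorization goes back to the splitting condition of Dubins and Freedman (1966). Recent developments include Butkovsky and Scheutzow (2020), Foss and Scheutzow (2024) and Kamihigashi and Stachurski (2024). The last of these is closest to our second result. Its rate comes from a bivariate drift condition, together with the probability that two copies started in a level set of $V$ can be ordered in one step. Our rate involves no such probability. Two-sided comparisons of mixing and hitting times are known for birth-and-death chains (Ding *et al.* 2010) and for reversible chains (Basu *et al.* 2017); ours use order in place of reversibility.

For the chain (1) itself, Jarner and Tweedie (2002) characterized geometric and polynomial ergodicity, and Roberts and Rosenthal (2002) obtained quantitative total variation bounds by a coupling that exploits its affine form. We use (1) to show what the general theorems deliver.

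Section 2 gives the definitions and proves (2). Section 3 contains three lemmas on level crossings, from which the rates and their converse are derived in Section 4. Section 5 returns to the Dirichlet process.

## 2. Monotone chains and regeneration

Let $(\mathscr X,\mathscr B)$ be a measurable space with a partial order $\preceq$. "Increasing" is meant in the weak sense, and a set is increasing if its indicator is. We assume throughout that

- **(O1)** any two points can be joined by a finite sequence in which consecutive points are comparable;
- **(O2)** the measurable increasing sets generate $\mathscr B$.

These conditions hold for every Borel subset of $\mathbb R$, and for $\mathbb R^k$, $\mathbb Z^k$ and $\{0,1\}^{\mathbb N}$ with the coordinatewise order.

Let $\mathcal I$ be the class of measurable increasing functions $f:\mathscr X\to[0,1]$. A chain $\Phi_n$ with kernel $P$ is *monotone* if $Pf\in\mathcal I$ for every $f\in\mathcal I$. We write $\mu(f)=\int f\,\mathrm d\mu$ and $\|\mu-\mu'\|=\sup_A|\mu(A)-\mu'(A)|$.

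A set $C\in\mathscr B$ is *small* if, for some $\varepsilon\in(0,1]$ and some probability measure $\nu$,

$$P(x,\cdot)\ge\varepsilon\nu(\cdot),\qquad x\in C.\tag{4}$$

The *residual kernel* is $R(x,\cdot)=P(x,\cdot)-\varepsilon I_C(x)\nu(\cdot)$. The *regeneration time* $T\ge1$ of the split chain satisfies $P_x(T>n)=R^n1(x)$; see Nummelin (1984). For a fixed $r>1$, put

$$m(x)=\sum_{n\ge0}r^nR^n1(x)=\frac{\mathrm E_xr^T-1}{r-1},\qquad \Lambda=\frac{r+1}{r-1}\,\nu(m).$$

**Theorem 1.** *Let $P$ be monotone and satisfy* (4). *Suppose that $m(x)<\infty$ for all $x$ and that $\nu(m)<\infty$.*

*(i) For $x\preceq y$ and $f\in\mathcal I$,*

$$\sum_{n\ge0}r^n\{P^nf(y)-P^nf(x)\}\le\max\{m(x),m(y)\}.$$

*(ii) There is a unique invariant law $\pi$, and a constant $B<\infty$ such that*

$$\sum_{n\ge0}r^n\|P^n(x,\cdot)-\pi\|\le B\,m(x),\qquad x\in\mathscr X.$$

*(iii) For $1<\omega<r$ and all $x$ and $n$,*

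$$\|P^n(x,\cdot)-\pi\|\le4\,m(x)\,\Lambda^{4(r-1)/(r-\omega)}\,\omega^{-n}.$$

*(iv) If $\mathscr X\subseteq\mathbb R$ and $C$ is an interval, the sum in (ii) is at most $\{1+\varepsilon r\nu(m)\}\{m(x)+\Lambda\}$.*

We use three classical facts.

- *Pringsheim's theorem.* A power series with non-negative coefficients and finite radius of convergence $r_0$ is singular at $z=r_0$ (Flajolet and Sedgewick 2009, Theorem IV.6).
- *Wiener's lemma.* If a power series converges absolutely and has no zero on $|z|\le r$, then the series of its reciprocal converges absolutely there (see Rudin 1987, Chapter 18).
- *Harnack's inequality.* If $h\ge0$ is harmonic in $|z|<r$ and $0\le v<\omega<r$, then
$$h(\omega\mathrm e^{\mathrm it})\le\frac{(r+\omega)(r-v)}{(r-\omega)(r+v)}\,h(v\mathrm e^{\mathrm it}).$$

**Proof.** (i) For $|z|\le r$, define

$$G_z=\sum_{n\ge0}z^nR^n,\qquad \ell_z=\nu G_z,\qquad D(z)=\ell_z(1).$$

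Then $\ell_z$ is a complex measure of total variation at most $\nu(m)$. Since $\varepsilon I_C=1-R1$,

$$zG_z(\varepsilon I_C)=1-(1-z)G_z1.\tag{5}$$

For $|z|<1$ let $U_z=\sum_nz^nP^n$. Decomposing at the first regeneration gives $P^nf=R^nf+\sum_{k=1}^nR^{k-1}(\varepsilon I_C)\,\nu(P^{n-k}f)$. By (5), and then by integrating against $\nu$,

$$U_zf=G_zf+\{1-(1-z)G_z1\}\,\nu(U_zf),\qquad(1-z)D(z)\,\nu(U_zf)=\ell_z(f).\tag{6}$$

Fix $x\preceq y$ and $f\in\mathcal I$. Write $[h]=h(y)-h(x)$ and $\Delta(z)=[U_zf]$. From (6),

$$D(z)\Delta(z)=D(z)[G_zf]-\ell_z(f)[G_z1].\tag{7}$$

Every function in (7) other than $\Delta$ is analytic in $|z|<r$ and continuous on $|z|\le r$. Also $D\ge1$ on $[0,r]$.

By monotonicity, $\Delta$ has non-negative coefficients. If its radius of convergence $r_0$ were less than $r$, then (7) would continue $\Delta$ analytically to a neighbourhood of $r_0$, contradicting Pringsheim's theorem. Hence (7) holds for $|z|<r$.

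For real $z\in[0,r)$, the number $u=\ell_z(f)/D(z)$ lies in $[0,1]$, and

$$\Delta(z)=G_z(f-u)(y)-G_z(f-u)(x)\le(1-u)m(y)+u\,m(x).$$

Letting $z\uparrow r$ proves (i). In particular $\Delta$ converges absolutely on $|z|\le r$, so (7) holds on the closed disc.

(ii) We claim that $D$ has no zero in $|z|\le r$. Suppose that $D(z_0)=0$. Integrating (5) against $\nu$ gives $z_0\ell_{z_0}(\varepsilon I_C)=1$, so $\ell_{z_0}$ is not the zero measure. The measurable increasing sets include $\mathscr X$, are closed under intersection and generate $\mathscr B$. Hence $\ell_{z_0}(A)\neq0$ for some increasing set $A$.

Taking $f=I_A$ in (7) shows that $G_{z_0}1(x)=G_{z_0}1(y)$ whenever $x\preceq y$. By (O1), $G_{z_0}1$ is constant. Its $\nu$-integral is $D(z_0)=0$, so it vanishes identically. This contradicts $G_{z_0}1=1+z_0RG_{z_0}1$, and the claim is proved.

By (5), $\ell_1(\varepsilon I_C)=1$, so $\ell_1P=\ell_1R+\nu=\ell_1$. Thus $\pi=\ell_1/D(1)$ is invariant, and

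$$\pi(m)\le\sum_{j\ge0}\nu(R^j1)\sum_{n\le j}r^n\le\frac{r\,\nu(m)}{r-1}\le\Lambda.$$

Apply the signed measure $\xi=\delta_x-\pi$ to (6). Since $\xi(1)=0$,

$$\sum_{n\ge0}z^n\{P^n(x,\cdot)-\pi\}=\xi G_z-\frac{\xi(G_z1)}{D(z)}\,\ell_z.\tag{8}$$

By Wiener's lemma, $1/D(z)=\sum_n w_nz^n$ with $\sum_n|w_n|r^n<\infty$. Multiplying out the series in (8), we bound the sum in (ii) by

$$\{m(x)+\Lambda\}\Big\{1+\nu(m)\sum_n|w_n|r^n\Big\}.$$

As $m\ge1$, this proves the inequality. Uniqueness of $\pi$ follows from the convergence.

(iii) Since $D$ has no zeros and $|D|\le\nu(m)$, the function $h=\log\{\nu(m)/|D|\}$ is non-negative and harmonic in $|z|<r$.

For $|z|<1$, (5) gives $|1-(1-z)D(z)|=|\mathrm E_\nu z^T|\le|z|$, so $|D(z)|\ge(1-|z|)/(1+|z|)$. Therefore $h\le\log\Lambda$ on $|z|=1/r$. With $v=1/r$, the factor in Harnack's inequality is at most $\chi=3(r-1)/(r-\omega)$. Hence $\nu(m)/|D|\le\Lambda^\chi$ on $|z|=\omega$.

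On that circle the measure (8), evaluated at any set, has modulus at most

$$\{m(x)+\Lambda\}(1+\Lambda^\chi)\le4m(x)\Lambda^{\chi+1}.$$

Since $\chi+1\le4(r-1)/(r-\omega)$, Cauchy's estimate gives (iii).

(iv) Decomposing at the last regeneration gives

$$\pi-P^n(x,\cdot)=\pi R^n-R^n(x,\cdot)+\varepsilon\sum_{k=0}^{n-1}\{\pi(C)-P^{n-1-k}(x,C)\}\,\nu R^k.$$

We discard the negative terms and sum against $r^n$. This bounds the sum in (ii) by

$$\pi(m)+\varepsilon r\nu(m)\int\sum_{j\ge0}r^j\{P^j(y,C)-P^j(x,C)\}^+\,\pi(\mathrm dy).$$

Write $I_C=f_1-f_2$ with $f_1,f_2\in\mathcal I$. Apply (i) to $f_1$ when $y\ge x$, and to $f_2$ when $y<x$. In both cases the inner sum is at most $m(x)+m(y)$, and (iv) follows from $\pi(m)\le\Lambda$. □

**Remark.** Part (i) is an equality when $P(x,\cdot)=(1-\varepsilon)\delta_x+\varepsilon\nu$, $C=\mathscr X$ and $f(y)-f(x)=1$. Condition (O1) cannot be dropped, because every chain, including a periodic one, is monotone for the order in which distinct points are incomparable. A $k$-step minorization is handled by applying the theorem to the monotone kernel $P^k$.

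The decompositions used above are standard (Nummelin 1984). The use of Pringsheim's theorem parallels the Perron–Frobenius analysis of monotone matrices by Keilson and Kester (1977). The new step is to deduce from the order that $D$ has no zeros. These zeros are what slow down a general chain.

## 3. The structure of level crossings

In this section $\mathscr X$ is a Borel subset of $\mathbb R$, and $P$ is monotone with an invariant law $\pi$. No minorization is assumed. Fix $c\in\mathscr X$ and let

$$\sigma=\inf\{n\ge0:\Phi_n\le c\},\qquad\tau=\inf\{n\ge0:\Phi_n\ge c\}.$$

We write $\sigma_\mu$ and $\tau_\mu$ for copies of these times under the initial law $\mu$. Copies that appear in a sum are always independent.

Two runs of the chain generally cross $c$ at different times. The first lemma aligns them by delaying each run by the crossing time of the other.

**Lemma 1.** *Suppose that the laws $\mu$ and $\mu'$ satisfy $\mu(Ph)\le\mu(h)$ and $\mu'(Ph)\ge\mu'(h)$ for all $h\in\mathcal I$. Then, for $f\in\mathcal I$,*

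$$\mu(P^nf)-\mu'(P^nf)\le P(\sigma_\mu+\tau_{\mu'}>n).$$

**Proof.** Put $u_k=P^kf\in\mathcal I$. The sequence $\mu(u_k)$ is non-increasing. For $0\le j\le n$, the strong Markov property and $\Phi_\sigma\le c$ give

$$\mu(u_n)\le\mu(u_{n-j})\le\mathrm E[u_{n-j-\sigma_\mu}(c);\ \sigma_\mu+j\le n]+P(\sigma_\mu+j>n).$$

For $n<j\le\infty$ the right-hand side equals 1, so it still bounds $\mu(u_n)$. Average over $j$ with the law of $\tau_{\mu'}$. With $S=\sigma_\mu+\tau_{\mu'}$, we get

$$\mu(u_n)\le\mathrm E[u_{n-S}(c);\ S\le n]+P(S>n).$$

Similarly, $\mu'(u_k)$ is non-decreasing and $\Phi_\tau\ge c$, so $\mu'(u_n)\ge\mathrm E[u_{n-j-\tau_{\mu'}}(c);\ \tau_{\mu'}+j\le n]$ for every $j$. Averaging with the law of $\sigma_\mu$ gives

$$\mu'(u_n)\ge\mathrm E[u_{n-S}(c);\ S\le n].$$

Subtracting proves the lemma. □

For the next two lemmas, put

$$g=I_{(c,\infty)},\qquad Qh=g\,Ph,\qquad s_k=\pi(Q^k1)=P(\sigma_\pi\ge k).$$

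The operator $Q$ preserves the class of non-negative increasing functions. We also use Chebyshev's inequality: two bounded increasing functions on the line have non-negative covariance under any law. By reflecting the line, each statement about $\sigma$ has a counterpart for $\tau$.

**Lemma 2.** *If* (3) *holds, then $P_x(\sigma>k)\le V(x)\lambda^k$ and $s_k\le\lambda^k$ for all $k\ge0$.*

**Proof.** Condition (3) says that $Q(gV)\le\lambda gV$. Hence $P_x(\sigma>k)=Q^kg(x)\le\lambda^kV(x)$, and so $s_k\to0$.

If no state exceeds $c$, there is nothing more to prove. Otherwise fix a state $x_0>c$. By invariance and monotonicity,

$$s_k-s_{k+1}=\pi\{(1-g)PQ^k1\}\le PQ^k1(x_0)=P_{x_0}(\sigma>k)\le V(x_0)\lambda^k.$$

Thus $s_k=O(\lambda^k)$.

To remove the constant, we use the familiar positive association of monotone chains. For $h\in\mathcal I$ we have $Q^kh\ge(Q^k1)(P^kh)$. Indeed, if this holds for $k$, then Chebyshev's inequality under $P(x,\cdot)$ gives

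$$Q^{k+1}h\ge gP\{(Q^k1)(P^kh)\}\ge(Q^{k+1}1)(P^{k+1}h).$$

Take $h=Q^l1$ and apply Chebyshev's inequality under $\pi$. This gives $s_{k+l}\ge s_ks_l$. Therefore $s_k^j\le s_{jk}=O(\lambda^{jk})$, and taking $j$th roots and letting $j\to\infty$ gives $s_k\le\lambda^k$. □

The last lemma works in the opposite direction. It bounds crossing times by the autocovariances of the single function $g$.

**Lemma 3.** *Let $c$ be a median of $\pi$ and let $M\ge1$ be an integer. Put $Z_0=1$ and $Z_k=P_\pi(\Phi_0>c,\Phi_M>c,\dots,\Phi_{(k-1)M}>c)$. Then $s_{Mk}\le Z_k$, and*

$$Z_{k+1}\le\tfrac12Z_k+2\sum_{j=1}^kZ_{k-j}\operatorname{cov}_\pi(g,P^{Mj}g).\tag{9}$$

**Proof.** The first assertion is clear. Write $h\sqsubseteq h'$ if $h'-h$ is increasing. This relation is preserved by $P$, and it implies $\operatorname{cov}_\pi(g,h)\le\operatorname{cov}_\pi(g,h')$.

Let $v_0=1$ and $v_{k+1}=gP^Mv_k$, so that $Z_k=\pi(v_k)$. The function $w=P^Mv_k$ is non-negative and increasing, with $\pi(w)=Z_k$. Since $\pi[c,\infty)\ge\frac12$, we have $w(c)\le2Z_k$. Moreover,

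$$v_{k+1}=gw=\{w-w(c)\}^++w(c)g,$$

and $w-\{w-w(c)\}^+=\min\{w,w(c)\}$ is increasing. Hence $v_{k+1}\sqsubseteq P^Mv_k+2Z_kg$. Starting from $v_0\sqsubseteq0$, induction gives

$$P^Mv_k\sqsubseteq2\sum_{j=1}^kZ_{k-j}P^{Mj}g.$$

Finally, $Z_{k+1}=\pi(g)Z_k+\operatorname{cov}_\pi(g,P^Mv_k)$ and $\pi(g)\le\frac12$, which proves (9). □

## 4. Rates of convergence

### 4.1. Total variation: drift towards an arbitrary small set

Let $\mathscr X$ be any space satisfying (O1) and (O2). Suppose that (4) holds with $\varepsilon<1$, and that for some finite measurable $V\ge1$, $\lambda\in(0,1)$ and $b<\infty$,

$$PV\le\lambda V+bI_C,\qquad d=\sup_CV<\infty.\tag{10}$$

Following Roberts and Tweedie (1999, 2000), put

$$J=d+\frac{b-\varepsilon}{\lambda},\qquad\eta=\frac{\log\{J/(1-\varepsilon)\}}{\log\lambda^{-1}}.$$

**Theorem 2.** *Let $P$ be monotone and satisfy* (4) *and* (10). *Suppose that $1<r\le\lambda^{-1}$ and $q:=(1-\varepsilon)r^\eta<1$. Then Theorem 1 applies, with*

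$$m(x)\le\frac{r\varepsilon V(x)}{(r-1)(1-q)},\qquad\nu(m)\le\frac{r(\lambda d+b)}{(r-1)(1-q)}.$$

*In particular:*

*(i) if $J<1$, then $\sum_n\lambda^{-n}\|P^n(x,\cdot)-\pi\|<\infty$ for all $x$;*

*(ii) if $J\ge1$ and $(1-\varepsilon)^{1/\eta}<\rho<1$, then $\|P^n(x,\cdot)-\pi\|\le B'V(x)\rho^n$, where $B'$ is computable from $\lambda,b,d,\varepsilon$ and $\rho$ alone.*

**Proof.** Write $r=\lambda^{-p}$ with $0<p\le1$. Hölder's inequality gives $R(V^p)\le(R1)^{1-p}(RV)^p$. Off $C$ this yields $rR(V^p)\le V^p$. On $C$ we have $R1=1-\varepsilon$ and $RV\le\lambda d+b-\varepsilon=\lambda J$, so

$$rR(V^p)\le(1-\varepsilon)^{1-p}J^p=q.$$

Thus $R^n1\le r^{-n}V^p$, and $T$ is almost surely finite.

The function $W=r\varepsilon V^p/(1-q)$ satisfies $r\varepsilon I_C+rRW\le W$. Iterating this inequality gives

$$\mathrm E_xr^T=\sum_{k\ge0}r^{k+1}R^k(\varepsilon I_C)(x)\le W(x).$$

This bounds $m$, and the bound on $\nu(m)$ follows from $\varepsilon\nu(V)\le\lambda d+b$.

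For (i), take $r=\lambda^{-1}$, so that $q=J$. For (ii), take $\rho^{-1}<r<(1-\varepsilon)^{-1/\eta}$ and use Theorem 1(iii) with $\omega=\rho^{-1}$. □

The rate in this estimate of $T$ is due to Roberts and Tweedie (1999); see also Jerison (2019, Theorem 1.7). Theorem 1 turns it into a rate of convergence. The rates in (i) and (ii) are exactly those of Guglielmi and Tweedie (2001, Theorem 2), which therefore hold without their assumption of one-sided support.

### 4.2. Supremum distance: drift without minorization

We return to the setting of Section 3. Define

$$K_n(x)=\sup_t|P^n(x,(-\infty,t])-\pi(-\infty,t]|=\sup_{f\in\mathcal I}|P^nf(x)-\pi(f)|.$$

The two expressions agree because every $f\in\mathcal I$ is a mixture of indicators of increasing sets. We also need an averaged distance and a tail weight:

$$\bar K_n=\tfrac12\sup_{f\in\mathcal I}\int|P^nf-\pi(f)|\,\mathrm d\pi,\qquad\kappa(x)=\min\{\pi(-\infty,x],\pi[x,\infty)\}.$$

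Let $\theta_x$ be the time to cross $c$ from $x$. Thus $\theta_x$ is $\sigma_{\delta_x}$ if $x\ge c$, and $\tau_{\delta_x}$ if $x\le c$.

**Theorem 3.** *Let $P$ be a monotone kernel on a Borel subset of $\mathbb R$, with an invariant law $\pi$, and let $c$ be any state.*

*(i) For all $x$ and $n$,*

$$\kappa(x)K_n(x)\le\bar K_n\le P(\sigma_\pi+\tau_\pi>n),\qquad\kappa(c)K_n(x)\le P(\theta_x+\sigma_\pi+\tau_\pi>n).$$

*(ii) If* (3) *holds, then $\kappa(c)\ge1-\lambda$ and*

$$\bar K_n\le\{1+n(1-\lambda)\}\lambda^n,\qquad K_n(x)\le\frac{V(x)}{\kappa(c)}\{1+n(1-\lambda)\}^2\lambda^n.$$

*(iii) If* (3) *holds and $0\le k\le n$, then*

$$P(\theta_x>n+k)-\lambda^k\le K_n(x)\le P(\theta_x>n-k)+\frac{1+k(1-\lambda)}{\kappa(c)}\lambda^k.$$

**Proof.** (i) Let $f\in\mathcal I$. The function $u=P^nf-\pi(f)$ is increasing and has mean zero. Hence

$$\kappa(x)|u(x)|\le\pi(u^+)=\pi(u^-)=\tfrac12\pi(|u|),$$

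which gives the first inequality.

Let $A=\{u>0\}$. We may assume that $\pi(A)>0$, and we put $\mu=\pi(\cdot\mid A)$. Then $\mu\le\pi/\pi(A)$ as measures, and so $\mu P\le\pi/\pi(A)$. Take $h\in\mathcal I$ and put $h_0=\inf_Ah$. Since $A$ is an increasing subset of the line, $h\le h_0$ off $A$, and therefore

$$\mu(Ph)\le h_0+\frac{\pi\{(h-h_0)^+\}}{\pi(A)}=\mu(h).$$

Lemma 1 now applies to $\mu$ and $\mu'=\pi$. It gives

$$\pi(u^+)=\pi(A)\mu(u)\le\pi(A)P(\sigma_\mu+\tau_\pi>n)\le P(\sigma_\pi+\tau_\pi>n).$$

For the last inequality we may assume that $\kappa(c)>0$ and, by symmetry, that $x\ge c$. Put $F(j)=\min\{1,P(\sigma_\pi+\tau_\pi>j)/\kappa(c)\}$. This function is non-increasing, equals 1 for $j<0$, and bounds $K_j(c)$ for $j\ge0$. The strong Markov property at $\sigma$ gives $u(x)\le\mathrm EF(n-\theta_x)$. Also $u(x)\ge u(c)\ge-F(n)$. Hence

$$K_n(x)\le\mathrm EF(n-\theta_x),\tag{11}$$

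which completes (i).

(ii) By Lemma 2, $\sigma_\pi$ and $\tau_\pi$ are each stochastically smaller than a geometric variable $N$ with $P(N\ge k)=\lambda^k$. Taking $k=1$ gives $\kappa(c)\ge1-\lambda$. Their sum is stochastically smaller than a variable $S$ with

$$P(S=j)=(j+1)(1-\lambda)^2\lambda^j,\qquad P(S\ge n)=\{1+n(1-\lambda)\}\lambda^n.$$

This proves the bound on $\bar K_n$. Since $P(\theta_x>j)\le V(x)\lambda^j$,

$$\begin{aligned}P(\theta_x+S>n)&\le P(S>n)+V(x)\sum_{j=0}^nP(S=j)\lambda^{n-j}\\&\le V(x)\lambda^n\{1+n(1-\lambda)+\tfrac12n(n+1)(1-\lambda)^2\}.\end{aligned}$$

The bound on $K_n(x)$ follows from (i).

(iii) By (11), $K_n(x)\le P(\theta_x>n-k)+F(k)$, which gives the upper bound. For the lower bound, let $x\ge c$. Since $Q^k1\in\mathcal I$,

$$P(\theta_x>n+k)\le P^nQ^k1(x)\le s_k+K_n(x)\le\lambda^k+K_n(x).$$

The case $x\le c$ is symmetric. □

The rate in (ii) cannot be improved. The kernel $P(x,\cdot)=\lambda\delta_x+(1-\lambda)\delta_c$ satisfies (3) with $V=1$, and has $K_n(x)=\lambda^n$ for $x\ne c$.

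When $c$ is a median, (iii) describes the whole convergence profile. From any starting point it is the tail of the time to cross $c$, up to a time shift of order $1/(1-\lambda)$.

### 4.3. The converse: geometric and polynomial rates

A state with $\kappa(x)=0$ lies beyond the range of $\pi$, and the stationary chain carries no information about it. Such states can be discarded. Indeed, the set $A=\{y:\pi[y,\infty)=0\}$ is increasing and $\pi$-null, so $P(\cdot,A)$ is increasing and has mean zero. It therefore vanishes wherever $\kappa>0$. The same argument applies at the lower end, so $\{\kappa>0\}$ is absorbing and has full measure.

Let $c\in\mathscr X$ be a median of $\pi$. Let $\gamma_n$ be the larger of the lag-$n$ stationary autocovariances of $I(\Phi>c)$ and $I(\Phi<c)$. The two coincide if $\pi$ has no atom at $c$. With $\inf\emptyset=\infty$, define

$$\begin{aligned}t_{\rm auto}&=\inf\{t\ge1:\gamma_n\le\mathrm e^{-n/t}\text{ for all }n\},\\ t_{\rm conv}&=\inf\{t\ge1:\bar K_n\le\mathrm e^{-n/t}\text{ for all }n\},\\ t_{\rm drift}&=\inf\{(1-\lambda)^{-1}:\text{(3) holds at some state, for some }V\}.\end{aligned}$$

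**Theorem 4.** *In the setting of Theorem 3, suppose that $\kappa(x)>0$ for every state $x$, and that $c$ is a median of $\pi$.*

*(i) We have $t_{\rm auto}\le t_{\rm conv}\le2\,t_{\rm drift}\le28\,t_{\rm auto}$.*

*(ii) For every $p\ge0$, the following are equivalent:*

$$\sum_nn^p\gamma_n<\infty,\qquad\sum_nn^p\bar K_n<\infty,\qquad\mathrm E(\sigma_\pi+\tau_\pi)^{p+1}<\infty.$$

**Proof.** (i) For $f\in\mathcal I$ we have $\operatorname{cov}_\pi(f,P^nf)\le\pi\{(P^nf-\pi(f))^+\}$. Hence $\gamma_n\le\bar K_n$, which gives the first inequality.

Suppose that (3) holds, and put $v=n(1-\lambda)$. We always have $\bar K_n\le\frac14$, and Theorem 3(ii) gives $\bar K_n\le(1+v)\mathrm e^{-v}$. The first bound is at most $\mathrm e^{-v/2}$ when $v\le\log16$, and the second is at most $\mathrm e^{-v/2}$ when $v\ge\log16$. Thus $t_{\rm conv}\le2t_{\rm drift}$.

Now suppose that $\gamma_n\le\mathrm e^{-n/t}$ for all $n$, where $t\ge1$. Take $M=\lceil t\log12\rceil\le3.5t$, so that $\gamma_{Mj}\le12^{-j}$. Since $\frac12+2\sum_{j\ge1}9^{-j}=\frac34$, induction in (9) gives $Z_k\le(3/4)^k$. Therefore $s_n=O(\lambda_0^n)$, where

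$$\lambda_0=(3/4)^{1/M}\le1-\frac1{4M}.$$

For $\lambda\in(\lambda_0,1)$ and $x>c$, set

$$V(x)=\sum_{k\ge0}\lambda^{-k}Q^{k+1}1(x).$$

This is at least 1. It is finite because monotonicity gives $Q^k1(x)\le s_k/\kappa(x)$. Moreover, $\int_{y>c}P(x,\mathrm dy)V(y)=\lambda\{V(x)-1\}$. Define $V$ symmetrically below $c$, and put $V(c)=1$. Then (3) holds, and letting $\lambda\downarrow\lambda_0$ gives $t_{\rm drift}\le4M\le14t$.

(ii) The third condition implies the second by Theorem 3(i). The second implies the first because $\gamma_n\le\bar K_n$.

Assume the first. Let $\psi(k)=(1+k/N)^p$, with $N\ge1$ so large that $\psi(1)\le\frac32$. Then $\psi(k+l)\le\psi(k)\psi(l)$. For $j\ge1$ we have $\psi(j+1)\le(3Mj)^p$, so we can choose $M$ with

$$2\sum_{j\ge1}\psi(j+1)\gamma_{Mj}\le\tfrac18.$$

Multiply (9) by $\psi(k+1)$ and sum over $k$. Every partial sum $\Sigma$ of $\sum_k\psi(k)Z_k$ then satisfies $\Sigma\le1+(\frac34+\frac18)\Sigma$, so the series converges. Since $s_n$ is non-increasing and $s_{Mk}\le Z_k$, we get $\sum_nn^ps_n<\infty$. Equivalently, $\mathrm E\sigma_\pi^{p+1}<\infty$. The same argument applies to $\tau_\pi$. □

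Thus a monotone chain on the line cannot conceal slow convergence of its df, within the range of $\pi$, from the two indicators at the median.

## 5. Applications

We now take $P$ to be the kernel of (1), which is monotone because $Y_n\ge0$. We assume that $\alpha_0$ is non-degenerate with a finite mean, and translate so that this mean is 0.

To verify (3) at $c=0$, choose $H>0$ and $\beta\in(0,1)$, and put

$$h=\frac H{a+1},\qquad V(x)=1+\frac{|x|}h,\qquad\lambda=1-\frac\beta{a+1}.$$

Let $\Gamma_0=x>0$. Almost surely, $\Gamma_1\le0$ requires $X_1=-y<0$. Given $y$, this event has probability $\{y/(x+y)\}^a$, and on it $\Gamma_1$ has conditional mean $-y/(a+1)$. Writing $X^-=\max(-X_1,0)$, we obtain

$$\mathrm E[\Gamma_1+h;\ \Gamma_1>0]=x+h-\frac{x+\Psi(x)}{a+1},\qquad\Psi(x)=\mathrm E\Big[(H-X^-)\Big(\frac{X^-}{x+X^-}\Big)^a\Big].$$

The first half of (3) is therefore equivalent to

$$\Psi(x)\ge\beta h-(1-\beta)x,\qquad x>0.\tag{12}$$

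The second half is the same condition for $-X_1$. We shall use the elementary bounds

$$\Big(\frac y{x+y}\Big)^a\ge\mathrm e^{-ax/y},\qquad\mathrm e^{-v}\ge\frac{1+\log N-v}N\quad(N>0).$$

**Example 1.** Let $\alpha_0$ be uniform on $(-\frac12,\frac12)$ and $a=50$. Take $H=\frac12$ and $\beta=0.612$, so that $\lambda=0.988$. Keeping only $X^-\ge\frac14$ and taking $N=20$ gives

$$\Psi(x)\ge\frac{\mathrm e^{-200x}}{32}\ge\frac{3.99-200x}{640}\ge0.006-0.388x,$$

which is (12). By symmetry $\kappa(0)\ge\frac12$, and $V\le52$ on $[-\frac12,\frac12]$. For every starting point in this interval, Theorem 3(ii) gives

$$K_n(x)\le104\,(1+0.012n)^2(0.988)^n.$$

This is below 0.01 for $n\ge1250$. The run length in Guglielmi and Tweedie (2001, Example 1) is $0.62\times10^{15}$. Their figure bounds the stronger total variation distance, but $K_n$ is the error term in their estimation procedure.

More generally, let $\alpha_0$ be supported in $(-H,H)$, and fix any $\beta<1$. Then (12) is trivial for $x\ge\beta h/(1-\beta)$. For smaller $x$ we have $ax\le\beta H/(1-\beta)$, so $\Psi(x)$ is bounded below by a positive constant independent of $a$, while $\beta h\to0$. Hence (3) holds with $\lambda=1-\beta/(a+1)$ for all large $a$.

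This rate is asymptotically exact. For $|x|\le H$ we have $\{a/(a+1)\}^n|x|=|\mathrm E_x\Gamma_n|\le2HK_n(x)$, so no rate below $1-1/(a+1)$ is possible.

**Example 2.** Let $\alpha_0=N(0,1)$, with density $\phi$, and $a=10$. Take $H=2$ and $\beta=0.44$, so that $\lambda=0.96$. We have $\int_{1/2}^2(2-y)\phi(y)\,\mathrm dy>0.27$ and $\mathrm E(X^--2)^+<0.009$. With $N=10$,

$$\Psi(x)\ge0.27\,\mathrm e^{-20x}-0.009\ge0.0801-0.54x\ge0.08-0.56x,$$

which is (12). Theorem 3(i) and (ii) give

$$K_n(0)\le2(1+0.04n)(0.96)^n.$$

This is below 0.01 for $n\ge182$. The corresponding run length in Guglielmi and Tweedie (2001, Example 3), again obtained through total variation, is $1\,012\,555$.

**Example 3.** For total variation, Theorem 2 lets us use a small set only a few steps wide, placed at the centre of $\mathcal M_\alpha$. Suppose that $\mathrm E|X_1|^3<\infty$; the support may be doubly infinite. Constants below depend only on $\alpha_0$. Take

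$$V(x)=(1+a|x|)^{1/2},\qquad C=[-L/a,L/a],$$

where $L\ge1$ is a constant to be chosen.

For $x>L/a$, put $\zeta=a(1-Y_1)(X_1-x)/(1+ax)$. The ratio $V(\Gamma_1)/V(x)$ equals $(1+\zeta)^{1/2}$ when $\zeta\ge-\frac12$, and it is always at most $(1+|\zeta|)^{1/2}$. Hence

$$V(\Gamma_1)/V(x)\le1+\tfrac12\zeta-\tfrac18\zeta^2+5|\zeta|^3.$$

Here $\mathrm E\zeta\le-1/\{2(a+1)\}$, and

$$\frac{\mathrm E|\zeta|^3}{\mathrm E\zeta^2}=\frac{3a}{a+3}\cdot\frac{\mathrm E|X_1-x|^3}{(1+ax)\,\mathrm E(X_1-x)^2}\le c_1\Big(\frac1L+\frac1a\Big).$$

Fix $L$ so that this is at most $1/40$ for all large $a$, and argue symmetrically for $x<-L/a$. Then (10) holds with

$$\lambda=1-\frac1{4(a+1)},\qquad d=(1+L)^{1/2},\qquad b=(1+L+\mathrm E|X_1|)^{1/2}.$$

For the minorization, choose $0<y_0<y_1$ with $\alpha_0[-y_1,-y_0]>0$, and let $a\ge4L/y_0$ and $x\in C$. Given $X_1=-y$ in that interval, $\Gamma_1$ has density $a(z+y)^{a-1}(x+y)^{-a}$ on $(-y,x)$. For $z\in(-2L/a,-L/a)$ this density is at least $a\,\mathrm e^{-6L/y_0}/(2y_1)$. So (4) holds with $\nu$ uniform on $(-2L/a,-L/a)$ and with $\varepsilon\in(0,1)$ independent of $a$.

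It follows that $J=O(1)$ and $\eta=O(a)$. Apply Theorem 2 with $r=\min\{\lambda^{-1},(1-\varepsilon)^{-1/(2\eta)}\}$. Then $q\le(1-\varepsilon)^{1/2}$ and $1/(r-1)=O(a)$, so $\nu(m)=O(a)$ and $\Lambda=O(a^2)$. For all large $a$, Theorem 1(iv) gives

$$\|P^n(x,\cdot)-\mathcal M_\alpha\|\le c_2\,a^3(1+|x|)^{1/2}\,\mathrm e^{-c_3n/a}.$$

One-step drift and minorization thus certify convergence from a fixed starting point in $O(a\log a)$ steps.

## 6. Conclusions

The usual coupling argument for monotone chains waits for the upper path to reach the bottom of the space, where the lower path must be as well. Its conclusion does not depend on that geometry. Under (O1) and (O2), monotonicity excludes the near-periodic behaviour that separates the rate of convergence from the rate of regeneration. The small set may therefore be placed wherever minorization is easiest, in any dimension.

On the line, when the aim is to estimate a df, the small set can be dispensed with. One level and one univariate drift function suffice, and by Theorem 4 some such pair always gives the convergence time up to a universal factor.

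Theorems 3 and 4 concern totally ordered spaces and the supremum distance. They cannot hold in total variation without a further assumption, since the laws $P^n(x,\cdot)$ may all be singular with respect to $\pi$. We have not optimized the constants in Theorem 4, and we do not know whether the polynomial factors in Theorem 3(ii) are necessary.
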